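\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\SY}{\mathcal{S}(\mathcal{Y})}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PFL}{\mathrm{PFL}}
\newcommand{\PMS}{\mathrm{PMS}}
\newcommand{\Rdet}{R^{\star}_{\mathrm{det}}}

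\title{Partial Feedback Online Learning by Negating One Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{partial-feedback online learning}, in which several labels may
be correct and only one of them is shown to the learner. The main theorem of
\citet{shao} states that the deterministic minimax regret in the set-realizable
regime equals the Partial-Feedback Littlestone dimension (PFLdim). We prove it
in a few lines, for every horizon and for arbitrary instance spaces, label
spaces and hypothesis classes. One formula with alternating quantifiers says
that a $q$-shattered tree exists, and its negation says that some learner makes
fewer than $q$ mistakes. No auxiliary dimension, version space or potential is
needed. The same argument shows that the Partial-Feedback Measure Shattering
dimension (PMSdim) characterizes randomized learnability. Finally, we show by
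an example that the finer integral upper bound stated by \citet{shao} for
randomized learners is false.
\end{abstract}

\section{Introduction}

A sentence has many good translations, but a corpus usually records one. A
system that proposes a different translation cannot tell from the corpus
whether it was wrong. \citet{shao} model this situation as
\emph{partial-feedback online learning}, and express the optimal number of
mistakes exactly through a tree dimension. This paper gives a direct proof of
their characterization.

\smallskip
\noindent\textbf{Protocol and realizability.}
In each of $T$ rounds the learner receives an instance $x_t$, predicts a label
$y_t$, and is shown one member $v_t$ of a hidden set $S_t$ of correct labels.
It makes a mistake if $y_t\notin S_t$. Set realizability means that, for one
fixed subset $F$ of the hypothesis class $\HH$, each $S_t$ is the set of values
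that the members of $F$ take at $x_t$.

\smallskip
\noindent\textbf{Contributions.}
We ask how much machinery the characterization requires.
\begin{itemize}
\item \emph{(A short proof of the main theorem)} We prove
$\Rdet(T,\HH)=\PFL_T(\tH)$, which is Theorem~6 of \citet{shao}, at full
strength (Theorem~\ref{thm:det}). Both inequalities come from one negation.
\item \emph{(Randomized learners, by the same proof)} PMSdim at scale $\gamma$
is exactly the minimax number of rounds with expected loss at least $\gamma$.
This gives two-sided regret bounds and a criterion for learnability
(Theorem~\ref{thm:pms} and Corollary~\ref{cor:rand}).
\item \emph{(A correction)} Our randomized upper bound is weaker than the
integral bound in Theorem~13 of \citet{shao}. That bound cannot be proved: we
give a class on which it predicts constant regret, while the minimax regret is
$\Theta(T^{1/3})$ (Theorem~\ref{thm:counter}).
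\end{itemize}

\noindent\textbf{Technical Idea.}
The classical analysis of \citet{littlestone} charges each mistake to a drop in
the dimension of the version space. Here mistakes are invisible, so the earlier
proofs extend the dimension to partly played games and track the extension from
round to round. We count mistakes only once, on the finished transcript.
Whether the adversary can then claim $q$ mistakes is a property of the visible
moves alone. The hidden sets are absorbed into that property, and only the
order of the moves is left to consider.

\section{Related Works}

\citet{raman} introduced $\Y$-ary and measure-indexed trees for the model in
which all of $S_t$ is revealed, and \citet{shao} adapted them to a single
revealed label. For their upper bound, Shao et al.\ define a prefix version of
PFLdim and run a min--max algorithm over a collection version space. They
bound the prefix dimension along the run by an induction whose step glues
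shattered trees together to reach a contradiction. \citet{pour} study the same
feedback, under the name \emph{mistake-unknown}, for multi-label classes with
finitely many labels. Their upper bound follows the same plan, with a mistake
offset for each hypothesis in place of the prefix. These are the two arguments
we know of, and Table~\ref{tab:compare} compares them with ours.

The logical device we use is classical. Negating an alternating string of
quantifiers is the folklore proof that games of finite length are determined, a
fact usually attributed to \citet{zermelo}. Reading Skolem functions as
strategies is standard in logic; see \citet{hodges}. In learning theory,
\citet[Lemma~3.2]{bousquet} identify infinite Littlestone trees with winning
strategies of the adversary and obtain a learner from determinacy. Our proof is
a finite-horizon use of that viewpoint. Writing minimax regret with interleaved
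infima and suprema is also standard \citep{rakhlin}, and
\citet[Equation~(2)]{shao} record such an expression in a remark, although
their proof does not proceed from it. What we add is the observation that
PFLdim and the regret, exactly as defined, are described by a formula and its
negation. We invoke none of the results above.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \citet{shao} & \citet{pour} & This paper\\
\midrule
Label space & arbitrary & finite & arbitrary\\
Extended dimension & with prefixes & with offsets & none\\
Version space & maintained & maintained & none\\
Upper bound & potential, tree gluing & potential, tree gluing & one negation\\
Lower bound & separate tree walk & separate tree walk & the same negation\\
\bottomrule
\end{tabular}
\caption{Ingredients of the deterministic characterizations.}
\label{tab:compare}
\end{table}

\section{Formal Definition}

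We use the set-realizable model of \citet{shao}, writing $v_t$ for their
$y^{\rm vis}_t$. Fix an instance space $\X$, a measurable label space $\Y$, a
family $\SY$ of measurable subsets of $\Y$, and a class $\HH\subseteq\Y^\X$.
Let $\tH$ be the power set of $\HH$, and put $F(x):=\{f(x):f\in F\}$ for
$F\in\tH$. Let $\Pi(\Y)$ be the set of probability measures on $\Y$.

\smallskip
\noindent\textbf{Realizable sequences.}
We say that $F\in\tH$ \emph{explains} $(\x,\vv)\in\X^T\times\Y^T$ if
\[
v_t\in F(x_t)\in\SY\qquad\text{for all }t\in[T]:=\{1,\dots,T\}.
\]
As is implicit in the model, we assume that some sequence is explained, since
otherwise there is no legal play. An explaining $F$ is nonempty, and each of
its members makes no mistakes on the sets $S_t=F(x_t)$. Regret against $\HH$
therefore equals the learner's loss.

\begin{definition}[Learners and Minimax Regret]\label{def:regret}
A \emph{deterministic learner} $\A$ is a sequence of maps
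$\A_t:\X^t\times\Y^{t-1}\to\Y$, $t\in[T]$. Its regret is
\[
R_\A(T,\HH):=\sup_{\x,\vv,F:\ F\text{ explains }(\x,\vv)}\
\sum_{t=1}^T\one\{\A_t(\x_{1:t},\vv_{1:t-1})\notin F(x_t)\}.
\]
A \emph{randomized learner} outputs
$\pi_t=\A_t(\x_{1:t},\vv_{1:t-1})\in\Pi(\Y)$, and the $t$-th summand becomes
its loss $1-\pi_t(F(x_t))$. The infima of $R_\A(T,\HH)$ over the two kinds of
learners are denoted by $\Rdet(T,\HH)$ and $R^\star(T,\HH)$, respectively.
\end{definition}

\begin{remark*}
\citet{shao} also pass the learner its own earlier outputs. These are functions
of the other arguments, so the two definitions are equivalent. As in their
paper, learners and trees are arbitrary maps, with no measurability or
computability requirement.
\end{remark*}

\section{Deterministic Learners}

\subsection{Partial-Feedback Littlestone Dimension}

In the following trees, a node carries an instance, an outgoing edge stands for
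a prediction, and the annotation of that edge is the label shown in reply.

\begin{definition}[PFLdim \citep{shao}]\label{def:pfl}
A tree $\T:\Y^{<T}\to\X$ is \emph{$q$-shattered} by $\tH$ if there are
annotations $f^{\rm vis}_t:\Y^t\to\Y$, $t\in[T]$, with the following property.
For every path $\y\in\Y^T$, the sequences
\[
x_t=\T(\y_{1:t-1}),\qquad v_t=f^{\rm vis}_t(\y_{1:t})
\]
are explained by some $F\in\tH$ such that $y_t\notin F(x_t)$ for at least $q$
indices $t$. The largest $q$ for which such a tree exists is $\PFL_T(\tH)$.
\end{definition}

\subsection{The Characterization and Its Proof}

\begin{theorem}[Deterministic Regret Equals PFLdim \citep{shao}]\label{thm:det}
For all $\X$, $\Y$, $\SY$, $\HH$ and $T\in\N_+$,
\[
\Rdet(T,\HH)=\PFL_T(\tH).
\]
In particular, $\Rdet(T,\HH)=o(T)$ if and only if $\PFL_T(\tH)=o(T)$.
\end{theorem}

\begin{proof}
We use the axiom of choice, in the form
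\begin{equation}\label{eq:choice}
\forall a\ \exists b\ P(a,b)\quad\Longleftrightarrow\quad
\exists g\ \forall a\ P(a,g(a)).
\end{equation}
Given a finite string of quantifiers, apply \eqref{eq:choice} to its
existential variables from left to right, each time with $a$ the tuple of
universal variables to the left and $P$ everything to the right. Each
existential variable becomes a function of the universal variables preceding
it, and these functions are quantified at the front.

Fix an integer $q\ge1$. For $\x\in\X^T$ and $\y,\vv\in\Y^T$, let $W(\x,\y,\vv)$
be the statement
\begin{center}
some $F\in\tH$ explains $(\x,\vv)$ and has $y_t\notin F(x_t)$ for at least $q$
indices $t$.
\end{center}
The following formulas are negations of each other, so exactly one holds:
\begin{align}
&\exists x_1\,\forall y_1\,\exists v_1\ \cdots\
 \exists x_T\,\forall y_T\,\exists v_T\quad \phantom{\neg}W(\x,\y,\vv),
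 \label{eq:tree}\\
&\forall x_1\,\exists y_1\,\forall v_1\ \cdots\
 \forall x_T\,\exists y_T\,\forall v_T\quad \neg W(\x,\y,\vv).
 \label{eq:learner}
\end{align}
In \eqref{eq:tree}, $x_t$ becomes a function of $\y_{1:t-1}$ and $v_t$ a
function of $\y_{1:t}$. So \eqref{eq:tree} says that some annotated tree
satisfies $W$ on every path, that is, $\PFL_T(\tH)\ge q$.

In \eqref{eq:learner}, $y_t$ becomes a function of $(\x_{1:t},\vv_{1:t-1})$. So
\eqref{eq:learner} says that some learner makes fewer than $q$ mistakes for
every $(\x,\vv)$ and every $F$ explaining it, that is, $\Rdet(T,\HH)<q$.

Thus $\PFL_T(\tH)\ge q$ if and only if $\Rdet(T,\HH)\ge q$. Both quantities lie
in $\{0,\dots,T\}$ and $q\ge1$ was arbitrary, so they are equal.
\end{proof}

\begin{remark*}
The quantifiers range over all of $\X$ and $\Y$. There is no need to track
which replies are legal, because a sequence that no $F$ explains makes $W$
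false and does not enter the regret. The proof also describes an optimal
learner: take $q=\PFL_T(\tH)+1$, and always predict a label that keeps the rest
of \eqref{eq:learner} true.
\end{remark*}

\begin{remark*}
Choice is not an added assumption. The original proof uses it to select a
witness label and a subtree for every element of $\Y$. When $\X$ and $\Y$ are
countable, one can take $g(a)$ in \eqref{eq:choice} to be the first suitable
$b$.
\end{remark*}

\section{Randomized Learners}

The proof of the main theorem is now complete. This section records what the
same argument gives for randomized learners.

\subsection{Partial-Feedback Measure Shattering Dimension}

For $\gamma\in(0,1]$, call round $t$ a \emph{$\gamma$-mistake} if
$\pi_t(F(x_t))\le1-\gamma$, that is, if its loss is at least $\gamma$.

\begin{definition}[PMSdim \citep{shao}]\label{def:pms}
$\PMS_{(T,\gamma)}(\tH)$ is obtained from Definition~\ref{def:pfl} by replacing
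$y_t\in\Y$ with $\pi_t\in\Pi(\Y)$, and $y_t\notin F(x_t)$ with
$\pi_t(F(x_t))\le1-\gamma$. Annotations still take values in $\Y$.
\end{definition}

\begin{theorem}[PMSdim Counts $\gamma$-Mistakes]\label{thm:pms}
The minimum, over randomized learners, of the worst-case number of
$\gamma$-mistakes in $T$ rounds equals $\PMS_{(T,\gamma)}(\tH)$.
\end{theorem}

\begin{proof}
Make the two replacements of Definition~\ref{def:pms} in $W$, \eqref{eq:tree}
and \eqref{eq:learner}. By \eqref{eq:choice}, formula \eqref{eq:tree} now says
that $\PMS_{(T,\gamma)}(\tH)\ge q$. Its negation \eqref{eq:learner} says that
some randomized learner always makes fewer than $q$ $\gamma$-mistakes.
\end{proof}

\citet{shao} obtain this fixed-scale guarantee through a second prefix
dimension and a second algorithm. It has the following consequence, whose first
inequality is the lower bound of their Theorem~13.

\begin{corollary}[Randomized Regret and Learnability]\label{cor:rand}
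For all $T\in\N_+$,
\begin{equation}\label{eq:rand}
\sup_{\gamma\in(0,1]}\gamma\,\PMS_{(T,\gamma)}(\tH)\ \le\ R^\star(T,\HH)\ \le\
\inf_{\gamma\in(0,1]}\bigl\{\gamma T+\PMS_{(T,\gamma)}(\tH)\bigr\}.
\end{equation}
Hence $R^\star(T,\HH)=o(T)$ if and only if $\PMS_{(T,\gamma)}(\tH)=o(T)$ for
every fixed $\gamma\in(0,1]$.
\end{corollary}

\begin{proof}
Every loss $u\in[0,1]$ satisfies
$\gamma\one\{u\ge\gamma\}\le u\le\gamma+\one\{u\ge\gamma\}$. Sum over the
rounds, take the worst case, take the infimum over learners, and apply
Theorem~\ref{thm:pms}. This gives \eqref{eq:rand}. The left inequality shows
that the stated condition is necessary. If the condition holds, the right
inequality gives $\limsup_T R^\star(T,\HH)/T\le\gamma$ for every
$\gamma\in(0,1]$.
\end{proof}

\subsection{Failure of the Integral Bound}

Theorem~13 of \citet{shao} also asserts that, for a universal constant $C$,
\begin{equation}\label{eq:integral}
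R^\star(T,\HH)\ \le\ C\inf_{\gamma\in(0,1]}
\Bigl\{\gamma T+\int_\gamma^1\PMS_{(T,\eta)}(\tH)\,\mathrm{d}\eta\Bigr\}.
\end{equation}
Their argument combines predictions made at different scales, following
\citet{daskalakis} and \citet{raman}. In the next example, different scales
call for incompatible predictions.

\begin{example}\label{ex:counter}
Let $\X=\N_+$. For each integer $m\ge2$, let $Y_m$ consist of a set $B_m$ of
$m^2$ labels and one further label $o_m$. Let $\Y$ be the disjoint union of the
$Y_m$, with all subsets measurable. Put
\[
\SY:=\bigcup_{m\ge2}\{S\subseteq Y_m:|B_m\setminus S|=1\},\qquad
\HH:=\bigcup_{m\ge2}\HH_m,
\]
where $\HH_m$ is the set of functions $\X\to Y_m$ that differ from $o_m$ on at
most $m+1$ instances.
\end{example}

\begin{theorem}[Bounded Integral, Unbounded Regret]\label{thm:counter}
In Example~\ref{ex:counter}, $\PMS_{(T,\eta)}(\tH)\le2+\eta^{-1/2}$ for all
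$T\in\N_+$ and $\eta\in(0,1]$, whereas
\[
\lfloor T^{1/3}\rfloor\ \le\ R^\star(T,\HH)\ \le\ 2T^{1/3}+2
\qquad\text{for all }T\ge8.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The first revealed label identifies $m$. The uniform measure on $B_m$ loses
only $m^{-2}$ per round, which handles the scales $\eta>m^{-2}$. The label
$o_m$ is wrong on at most $m+1$ instances, which handles the other scales. But
if $T\ge m^3$, a random choice of hidden sets makes every label wrong with
probability at least $m/T$ in each round. Appendix~\ref{app:counter} gives the
full proof.
\end{proof}

\begin{remark*}
Letting $\gamma\to0$ shows that the right side of \eqref{eq:integral} is at
most $C\int_0^1(2+\eta^{-1/2})\,\mathrm{d}\eta=4C$ for this class. So
\eqref{eq:integral} fails, even if $C$ may depend on the class. The example
also satisfies the hypothesis of Corollary~14 of \citet{shao}, with $p=1/2$ and
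$T\ge2$, and violates its $O(\log T)$ conclusion. The upper bound in
\eqref{eq:rand} is tight here up to a constant factor.
\end{remark*}

\section{Conclusion}

A $q$-shattered tree and a learner with fewer than $q$ mistakes certify a
formula and its negation. This proves the exact deterministic characterization
of \citet{shao}. After a change in what counts as a mistake, it also proves
that PMSdim characterizes randomized learnability. The argument supplies one
learner for each scale, and Example~\ref{ex:counter} shows that in general no
single learner achieves the integral of their guarantees.

\appendix

\section{Proof of the Failure of the Integral Bound}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We treat the upper and lower bounds in turn.

\smallskip
\noindent\textbf{Upper bounds.}
Fix $\eta\in(0,1]$. By Theorem~\ref{thm:pms}, it suffices to give a learner
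with at most $2+\eta^{-1/2}$ $\eta$-mistakes. The learner predicts arbitrarily
in round~1, and then reads off the $m$ with $v_1\in Y_m$. Suppose that $F$
explains the sequence. Since $v_1\in F(x_1)\in\SY$, we have
$F(x_1)\subseteq Y_m$, and hence $F\subseteq\HH_m$. Every $F(x_t)$ therefore
omits exactly one label of $B_m$. From round~2 on, the learner acts as follows.
\begin{itemize}
\item If $m>\eta^{-1/2}$, it plays the uniform measure on $B_m$. Each loss is
$m^{-2}<\eta$, so only round~1 can be an $\eta$-mistake.
\item If $m\le\eta^{-1/2}$, it predicts $o_m$ on a new instance. On a repeated
instance it predicts a label revealed earlier for that instance, which is
always correct. Fix any $f\in F$. An error on a new instance $x_t$ implies
$f(x_t)\ne o_m$, and so happens at most $m+1$ times. Including round~1, there
are at most $m+2\le2+\eta^{-1/2}$ $\eta$-mistakes.
\end{itemize}
Thus $\PMS_{(T,\eta)}(\tH)\le2+\eta^{-1/2}$. Taking $\gamma=T^{-2/3}$ in
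\eqref{eq:rand} gives $R^\star(T,\HH)\le2T^{1/3}+2$.

\smallskip
\noindent\textbf{Lower bound.}
Let $m=\lfloor T^{1/3}\rfloor\ge2$ and $x_t=t$. Draw a uniformly random
$m$-element set $I\subseteq[T]$ and, for each $t\in[T]$, a uniformly random
ordered pair $(b_t,v_t)$ of distinct labels in $B_m$, all independently. Define
\[
S_t:=\begin{cases}
B_m\setminus\{b_t\},&t\in I,\\
Y_m\setminus\{b_t\},&t\notin I,
\end{cases}
\qquad
F:=\{f\in\HH_m: f(t)\in S_t\text{ for all }t\in[T]\}.
\]
Then $v_t\in S_t\in\SY$ and $F(t)\subseteq S_t$. Conversely, let $y\in S_t$.
The function equal to $y$ at $t$, to $v_s$ at each $s\in I\setminus\{t\}$, and
to $o_m$ elsewhere belongs to $F$. So $F(t)=S_t$, and $F$ explains $(\x,\vv)$
for every outcome of the draw.

Every fixed label lies outside $S_t$ with probability at least $m/T$. Indeed, a
label in $B_m$ equals $b_t$ with probability $m^{-2}\ge m/T$. Any other label
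is excluded whenever $t\in I$, which has probability $m/T$. For any learner,
$\pi_t$ is a function of $\vv_{1:t-1}$, so it is independent of $(b_t,I)$ and
hence of $S_t$. Its expected loss is therefore at least $m/T$ in each round,
and at least $m$ in total. Some outcome of the draw thus has total loss at
least $m$, which proves $R^\star(T,\HH)\ge m$.
\end{proof}

\end{document}
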